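\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz}
\usetikzlibrary{arrows.meta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}{Setting}[section]
\numberwithin{equation}{section}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{Stable Representations with Hidden Variables and Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable blanket is a subset of the predictors given which the response has the same distribution in every environment. Invariant representation learning looks for this property among all functions of the predictors. For an arbitrary causal graph with hidden variables and cycles, we determine all measurable, possibly randomized, representations that are invariant in every model on the graph. They are exactly those whose level sets split along cuts of the graph, where the cut may change from one level set to the next. Each of them is dominated by a rule that selects a stable frontier separately for every observation. We give a necessary and sufficient condition, checkable in polynomial time, for the maximal stable sets to share one frontier. Under this condition the stable blanket is optimal among all stable representations. Hidden variables can make the condition fail. A stable representation can then explain almost all of the variance of the response while every stable subset explains an exponentially small part. Finally, in almost every finite-state model, two environments suffice to single out exactly the stable functions of the predictors. This determines the population solutions of invariant risk minimization in such models.
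\end{abstract}

\section{Introduction}

A prediction rule can be carried to a new environment if the conditional distribution on which it rests is unaffected by the change. In a structural causal model (SCM), the subsets of predictors with this property can be read from the graph \cite{Peters16,Rojas18,Magliacane18}. Without hidden variables or cycles, the most informative such subset is the stable blanket of Pfister et al.\ \cite{Pfister21}. Xiang \cite{Xiang26} extends the construction to graphs with hidden variables and cycles. There it produces several subsets, called stable frontiers, and sufficient conditions are given for them to coincide.

These results compare subsets with other subsets. Invariant risk minimization (IRM) \cite{Arjovsky19} allows any function $W$ of the predictors $X$, and asks that the regression of the response $Y$ on $W$ be invariant. This raises two questions. Which representations does a causal graph make invariant? Can any of them improve on the stable frontiers?

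Figure~\ref{fig:gate} shows that the second answer can be yes. The frontier $\{X^1,X^2,X^4\}$ contains all the others, and the intervened variable $X^3$ belongs to none. Consider the rule that looks at $X^3$, predicts from $(X^2,X^4)$ if $X^3=1$, and predicts from $X^1$ otherwise. It is invariant in every model on this graph, and in the model described in the caption it is strictly better than the largest frontier.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=Stealth,thick,
 obs/.style={circle,draw,minimum size=9mm,inner sep=0pt}]
\node[rectangle,draw,minimum size=9mm] (i) at (0,0) {$I$};
\node[obs] (x3) at (2,0) {$X^3$};
\node[obs] (x2) at (4,0) {$X^2$};
\node[obs] (x1) at (6,0) {$X^1$};
\node[obs,double] (y) at (8,0) {$Y$};
\node[obs] (x4) at (6,-1.5) {$X^4$};
\draw[->] (i)--(x3); \draw[<->] (x3)--(x2); \draw[<->] (x2)--(x1);
\draw[->] (y)--(x1); \draw[->] (y)--(x4); \draw[->] (x2)--(x4);
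\end{tikzpicture}
\caption{Let $Y$ be a uniform sign and let $H^1,H^2$ be hidden fair bits. Put $X^2=H^1H^2$ and $X^3=H^2$. Let $X^1=Y$ if $H^1=1$ and $X^4=Y$ if $X^2=1$; otherwise these variables are independent signs. The largest stable frontier explains variance $\frac14+\frac34\cdot\frac19=\frac13$. The rule that switches on $X^3$ explains $\frac14+\frac12\cdot\frac14=\frac38$.}
\label{fig:gate}
\end{figure}

We prove that switching between stable sets, in a precise sense, is the only way in which a representation whose invariance follows from the graph can improve on a subset.

The closest earlier work is that of Jalaldoust and Bareinboim \cite{Jalaldoust24}. They give graphical conditions for transporting the distribution of $Y$ given a prescribed representation, sorting the predictors by whether the representation determines, constrains or ignores them. They also connect transportability with observed invariance under a faithfulness-type assumption. In our classification such roles are assigned separately on each level set, and faithfulness is proved. The analyses of IRM in \cite{Arjovsky19,Rosenfeld21} concern linear or latent Gaussian data-generating models. K\"uhne, Schur and Peters \cite{Kuhne26} give sufficient conditions for the stable blanket to minimize worst-case risk, which is a different notion of optimality. Zuo and Wang \cite{Zuo26} select a subset for each environment, whereas the rules found here select one for each observation and remain exactly invariant.

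\paragraph{Contribution}
The main result, Theorem~\ref{thm:main}, classifies all stable representations for every directed mixed graph and every set of intervention targets. From it we obtain a linear program for the best stable predictor (Corollary~\ref{cor:lp}) and an exact criterion for the existence of a stable blanket (Theorem~\ref{thm:blanket}). We show that restricting to subsets can cost an exponential factor (Theorem~\ref{thm:gap}), and that it is NP-hard to decide whether any stable representation is useful, even when the model is known (Theorem~\ref{thm:hard}). Lastly, we settle the question of generic faithfulness, which \cite{Xiang26} leaves for future work, for representations as well as subsets (Theorem~\ref{thm:faithful}).

\paragraph{Outline}
Section~2 fixes the setting, and Section~3 proves the classification. Section~4 treats stable frontiers and the stable blanket. Section~5 studies graphs that have no stable blanket. Section~6 is about faithfulness, and Section~7 discusses the limits of the results.

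\section{Preliminaries}

\subsection{Mixed Graphs and Separation}

A directed mixed graph (DMG) has directed and bidirected edges and no self-loops. It is an ADMG if it has no directed cycle. We write $pa(S)$ for the parents of a node set $S$ and $an(S)$ for its ancestors, including $S$ itself. The set is \emph{ancestral} if $an(S)=S$. Two nodes are \emph{linked} if they are joined by a bidirected edge or lie in the same strongly connected component (SCC). Chains of links give the districts of an ADMG, and in general the classes of relatives of \cite{Xiang26}.

Let the endpoints of a path lie outside a set $Z$. The path is \emph{$\sigma$-blocked} by $Z$ if it has a collider outside $an(Z)$, or if it contains an edge $u\to v$ with $u\in Z$ and $v$ outside the SCC of $u$. Two sets are \emph{$\sigma$-separated} by $Z$ if all paths between them are $\sigma$-blocked. For ADMGs this is $m$-separation.

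We use the following Markov property \cite{Forre17}, \cite[Theorem~6.3]{Bongers21}. If an SCM is uniquely solvable with respect to each SCC of its graph, then its distribution is well defined, and $\sigma$-separation in its graph implies conditional independence. A $\sigma$-separation in a graph also holds in each subgraph.

\subsection{Structural Causal Models and Representations}

\begin{setting}\label{setting}
Let $\mathcal G$ be a DMG on $V=\{1,\dots,p\}\cup\{Y\}$, and let $T\subseteq V$ be a set of targets. Add a source node $I$ whose children are the targets. The state space of each $v\in V$ is either $[0,1]$ or a finite subset of $\mathbb R$ with at least two elements. Nodes on directed cycles have state space $[0,1]$. Let $\nu_v$ be the uniform distribution on the state space of $v$, and let $\nu=\bigotimes_v\nu_v$.

A \emph{model} is an SCM over $(I,X,Y)$ whose graph is a subgraph of this graph and which is uniquely solvable with respect to each SCC. Hidden variables are exogenous variables that enter several assignments. The variable $I$ takes finitely many values $e$, the environments, each with positive probability. Given $I=e$, the pair $(X,Y)$ has an almost everywhere positive density $p_e$ with respect to $\nu$.
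\end{setting}

Several intervention variables can be merged into $I$, and the targets may lie anywhere in the graph. Predictors in $\mathbb R^d$ with positive densities are covered as well, because a Borel isomorphism carries the Gaussian measure to the uniform measure on $[0,1]$.

A point of the state space is written $x=(x_v)_{v\in V}$, with $y=x_Y$. For $A\subseteq V$, we write $X^A$ for the predictors in $A\setminus\{Y\}$, and $\mu^A$ for the marginal of a measure $\mu$ on the coordinates in $A$.

\begin{definition}[Stable Representation]
A \emph{representation} is a variable $W$ with values in a standard Borel space, drawn from $X$ by a fixed Markov kernel. It is \emph{stable} if, in every model, the conditional distribution of $Y$ given $W$ is the same in all environments, up to null sets.
\end{definition}

Every measurable function of $X$ is a representation. If $S$ $\sigma$-separates $I$ from $Y$, then $X^S$ is stable.

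To describe $W$ without reference to a model, let $(X,Y)\sim\nu$. Write $\rho$ for the resulting distribution of $W$, and $\mu_w$ for the conditional distribution of $(X,Y)$ given $W=w$. We call $\mu_w$ the \emph{cell} of $w$. For a function on a finite space, it is the uniform distribution on a level set, with $Y$ left free. In any model the distribution of $(W,X,Y)$ in environment $e$ is
\begin{equation}\label{eq:joint}
p_e(x)\,\mu_w(dx)\,\rho(dw).
\end{equation}
Hence the distribution of $W$ has the same null sets as $\rho$, and for bounded $g$,
\begin{equation}\label{eq:bayes}
\E_e[g(Y)\mid W=w]=\frac{\int g(y)\,p_e\,d\mu_w}{\int p_e\,d\mu_w}
\qquad\text{for $\rho$-almost every }w.
\end{equation}

\section{Representations with Hidden Variables and Cycles}

\subsection{Graph Structure}

\begin{definition}[Cut]
A \emph{cut} is a partition $(L,R,N)$ of $V$, with $L$ and $N$ possibly empty, such that
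\begin{enumerate}[(i)]
\item $Y\in R$ and $L\cup R$ is ancestral in $\mathcal G$;
\item no node of $L$ is a child of $Y$ or is linked to a node of $R$.
\end{enumerate}
Its \emph{boundary} $B$ consists of the nodes of $L$ with a child in $R$ and the nodes of $R$ with a child in $L$. The cut is \emph{stable} if $R\cap T=\emptyset$.
\end{definition}

\begin{definition}[Splitting]
A probability measure $\mu$ \emph{splits along} a cut if $\mu=\mu^L\otimes\mu^R\otimes\nu^N$ and every coordinate in $B$ is $\mu$-almost surely constant.
\end{definition}

For a cell, splitting means that the value $w$ says nothing about $N$, reveals $B$ exactly, and creates no dependence between $L$ and $R$. Note that $Y\notin L\cup B$.

\begin{proposition}\label{prop:sep}
Let $(L,R,N)$ be a stable cut. In every model, the marginal density on $L\cup R$ satisfies
\[
p_e(x_{L\cup R})=a_e(x_{L\cup B})\,b(x_{R\cup B})\qquad\text{almost everywhere,}
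\]
where $b$ does not depend on $e$.
\end{proposition}

\begin{proof}
We show that $B$ blocks every path from $\{I\}\cup(L\setminus B)$ to $R\setminus B$.

Suppose that the path visits $N$. This set is closed under taking children and contains neither endpoint. Following directed edges along the path therefore leads to a collider in $N$, and this collider is not in $an(B)$.

Otherwise the path has an edge between $\{I\}\cup L$ and $R$. Since $R\cap T=\emptyset$, the edge joins $L$ and $R$. By (ii) it is directed and joins different SCCs. Its tail lies in $B$, so the path is blocked.

The Markov property now gives the factorization, with $a_e$ the marginal density on $L\cup B$ and $b$ the conditional density on $R\setminus B$ given $B$.
\end{proof}

\subsection{Test Models}

For the converse we perturb the uniform distribution, a device used by Evans \cite{Evans18} to study margins of Bayesian networks. Cycles contribute through a Jacobian, as in Spirtes \cite{Spirtes95}.

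Place an independent hidden uniform sign on each bidirected edge. Let $H$ denote all these signs and $h_v$ the values of those at $v$. Let $\Theta_v$ be the vector space of polynomial functions $\theta_v(x_v,x_{pa(v)},h_v)$ with $\int\theta_v\,d\nu_v=0$. It has a countable basis, which we fix. Put $\Theta=\prod_v\Theta_v$. For $K\subseteq V$, let $\theta_K$ be $\theta$ with the components outside $K$ set to zero.

Given $\theta$, take independent uniform noise variables $\varepsilon_v$, and assign to $v$ the $\varepsilon_v$-quantile of the distribution $(1+\theta_v)\nu_v$. For $v$ on a cycle, the assignment reads
\[
x_v+\varphi_v(x)=\varepsilon_v,\qquad
\varphi_v(x)=\int_0^{x_v}\theta_v(s,x_{pa(v)},h_v)\,ds.
\]
Call $\theta$ \emph{small} if its components and their first derivatives are bounded by a sufficiently small constant depending only on $p$. The assignments on any subset of a cyclic SCC then form a contraction, so they have a unique solution. In particular, $x\mapsto(x_v+\varphi_v(x))_v$ is a bijection of the cube belonging to the SCC, with positive Jacobian determinant. Changing variables in each SCC gives the positive density
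\begin{equation}\label{eq:density}
p_\theta(x)=\E_H\det J,\qquad
J_{vu}=\begin{cases}
1+\theta_v,&u=v,\\
\partial\varphi_v/\partial x_u,&u\neq v\text{ in the SCC of }v,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
Two small parameters that agree outside $T$ define a model with two environments, which we call a \emph{test model}.

We use \eqref{eq:density} to define $p_\theta$ for all $\theta\in\Theta$. Row $v$ of $J$ is affine in $\theta_v$ and involves no other component of $\theta$. Thus $p_\theta$ is affine in each $\theta_v$ separately.

Call a probability measure $\mu$ \emph{regular} if $\mu^{\{Y\}}=\nu_Y$ and each coordinate with state space $[0,1]$ lies in $(0,1)$ almost surely. Almost every cell of a representation is regular. For regular $\mu$ and a polynomial $g$, put
\[
F_g(\theta)=\int g(y)\,p_\theta\,d\mu,\qquad \pi_g=F_g/F_1.
\]
The functions $F_g$ are polynomial on every finite-dimensional subspace of $\Theta$, and $F_1(0)=1$. Functions with this polynomial property form an integral domain, and we compute in its field of fractions. Define
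\[
R(\mu)=\{v\in V:\ \pi_g\text{ depends on }\theta_v\text{ for some }g\}.
\]
By \eqref{eq:bayes}, these are the nodes whose mechanisms affect the prediction made on the cell. The next proposition recovers the structure of the cell from this set.

\begin{proposition}\label{prop:key}
Every regular $\mu$ splits along a cut $(L,R,N)$ with $R=R(\mu)$.
\end{proposition}

\begin{proof}
Put $R=R(\mu)$, and write $D_\delta$ for the derivative in a direction $\delta\in\Theta_v$. If $\theta_Y$ depends only on $y$ and all other components vanish, then $\pi_g=\int g(1+\theta_Y)\,d\nu_Y$. Hence $Y\in R$.

\begin{enumerate}[(i)]
\item \emph{The functions $F_g$ factorize.}
Let $\Phi_g(\theta)=F_g(\theta_R)$. The definition of $R$ gives $\pi_g=\Phi_g/\Phi_1$. So $F_g=\Lambda\Phi_g$ for all $g$, where $\Lambda=F_1/\Phi_1$.

Fix $v\in R$, and choose $g$ and $\delta\in\Theta_v$ with
\begin{equation}\label{eq:wronski}
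\Phi_1D_\delta\Phi_g-\Phi_gD_\delta\Phi_1\neq0.
\end{equation}
For $f\in\{1,g\}$, both $F_f$ and $\Phi_f$ are affine in $\theta_v$. Therefore
\[
0=D_\delta^2F_f=(D_\delta^2\Lambda)\,\Phi_f+2(D_\delta\Lambda)\,D_\delta\Phi_f.
\]
By \eqref{eq:wronski}, these two equations force $D_\delta\Lambda=0$. For any $\delta'\in\Theta_v$ we then have
\[
0=D_{\delta'}D_\delta F_f=(D_{\delta'}\Lambda)\,D_\delta\Phi_f.
\]
At least one $D_\delta\Phi_f$ is nonzero, so $D_{\delta'}\Lambda=0$.

Thus $\Lambda$ depends on no component in $R$, and $\Lambda=F_1(\theta_{V\setminus R})$. Let $L$ be the set of nodes on whose components $\Lambda$ depends, and let $N=V\setminus(L\cup R)$. We have shown
\begin{equation}\label{eq:factor}
F_g(\theta)=F_1(\theta_L)\,F_g(\theta_R).
\end{equation}
The first factor depends on $\theta_v$ for every $v\in L$. For every $v\in R$, the second depends on $\theta_v$ for some $g$.

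\item \emph{The measure is a product.}
Take $\theta_v=f_v(x_v)-1$, where the $f_v$ are polynomials with $\int f_v\,d\nu_v=1$. Then $p_\theta=\prod_vf_v$, and \eqref{eq:factor} with $g=1$ becomes
\[
\int\prod_{v\in V}f_v\,d\mu=\int\prod_{v\in L}f_v\,d\mu\cdot\int\prod_{v\in R}f_v\,d\mu\cdot\prod_{v\in N}\int f_v\,d\nu_v.
\]
Both sides are linear in each $f_v$, so the identity holds for all polynomials. By the Weierstrass theorem, $\mu=\mu^L\otimes\mu^R\otimes\nu^N$.

\item \emph{A parent from outside a side is constant.}
Let $K$ be $L$ or $R$, and let $u\to v$ with $v\in K$ and $u\notin K$. By (i), there are $\theta=\theta_K$, $\delta\in\Theta_v$ and $g$ with $D_\delta F_g(\theta)\neq0$, where $g=1$ if $K=L$. The signed measure $d\tau=g\,D_\delta p_\theta\,d\mu$ therefore has nonzero total mass.

Since $\theta_u=0$, row $u$ of $J$ is a unit vector, and $\det J$ equals the minor obtained by deleting row and column $u$. This has two consequences. First, for a polynomial $a(x_u)$ with $\int a\,d\nu_u=1$, setting $\theta_u=a-1$ multiplies $p_\theta$ by $a$. By \eqref{eq:factor} and (ii),
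\[
\int g\,a\,p_\theta\,d\mu=\int a\,d\mu\cdot\int g\,p_\theta\,d\mu
\qquad\text{whenever }\theta=\theta_K.
\]
By linearity this holds for every polynomial $a(x_u)$. Second, for a polynomial $b(x_u)$ we have $b\delta\in\Theta_v$ and $D_{b\delta}p_\theta=b\,D_\delta p_\theta$, because the derivative of $b$ appears only in the deleted column. Differentiating the last display in the direction $b\delta$ gives
\[
\int ab\,d\tau=\int a\,d\mu\cdot\int b\,d\tau.
\]
Apply this with $(a,b)$ equal to $(x_u^2,1)$, $(x_u,x_u)$ and $(x_u,1)$, and divide by the total mass of $\tau$. The result is $\int x_u^2\,d\mu=(\int x_u\,d\mu)^2$, so $x_u$ is almost surely constant.

The coordinates in $N\cup\{Y\}$ are uniform, so $u\notin N\cup\{Y\}$. Hence $L\cup R$ is ancestral, $Y$ has no child in $L$, and all boundary coordinates are constant.

\item \emph{No bidirected edge joins the sides.}
Suppose that $u\leftrightarrow v$ with $u\in L$ and $v\in R$, and let $h$ be the sign on this edge. Choose $\theta_L$ and $\delta\in\Theta_u$ with $D_\delta F_1(\theta_L)\neq0$. By linearity we may assume that $\delta$ vanishes for one value of $h$. Reversing $h$ in $\theta_u$ does not change $F_1(\theta_L)$, since no other component of $\theta_L$ involves $h$. So we may assume that $\delta$ vanishes when $h=-1$.

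In the same way, choose $g$, $\theta_R$ and $\delta'\in\Theta_v$ such that $D_{\delta'}F_g(\theta_R)\neq0$ and $\delta'$ vanishes when $h=1$. By \eqref{eq:factor},
\[
D_\delta D_{\delta'}F_g(\theta_L+\theta_R)\neq0.
\]
However, $D_\delta D_{\delta'}\det J$ is a determinant in which row $u$ is zero when $h=-1$ and row $v$ is zero when $h=1$. It vanishes identically, which is a contradiction.

\item \emph{No SCC meets both sides.}
Such an SCC would lie in the ancestral set $L\cup R$ and contain an edge $u\to v$ with $u\in R$ and $v\in L$. Let $\Gamma$ be a simple directed cycle through this edge, and let $z^-$ be the predecessor of $z$ on $\Gamma$. Let $c_v$ be the constant value of $x_u$ given by (iii), and put $c_z=0$ for $z\neq v$. For real numbers $t_z$, take
\[
\varphi_z=t_z\,(x_{z^-}-c_z)\,x_z(1-x_z),\qquad
\theta_z=\partial\varphi_z/\partial x_z\qquad(z\in\Gamma),
\]
and let $\theta$ vanish outside $\Gamma$. Then
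\[
p_\theta=\prod_{z\in\Gamma}(1+\theta_z)+(-1)^{|\Gamma|-1}\prod_{z\in\Gamma}t_z\,x_z(1-x_z).
\]
Since $\theta_v=0$ almost surely under $\mu$,
\[
\frac{\partial F_1(\theta)}{\partial t_v}
=(-1)^{|\Gamma|-1}\Big(\prod_{z\in\Gamma\setminus\{v\}}t_z\Big)\int\prod_{z\in\Gamma}x_z(1-x_z)\,d\mu.
\]
The integral is positive by regularity, so this derivative is not identically zero. It does vanish when $t_u=0$, and hence $F_1(\theta_L)$ does not depend on $t_v$. By \eqref{eq:factor}, neither does $F_1(\theta)$. This is a contradiction.
\end{enumerate}
Parts (iii)--(v) show that $(L,R,N)$ is a cut. Parts (ii) and (iii) show that $\mu$ splits along it.
\end{proof}

\subsection{Stable Representations in DMGs}

\begin{theorem}\label{thm:main}
In Setting~\ref{setting}, the following are equivalent for a representation $W$.
\begin{enumerate}[(i)]
\item $W$ is stable.
\item In every model, the regression function $\E_e[Y\mid W=\cdot\,]$ is the same in all environments.
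\item For $\rho$-almost every $w$, the cell $\mu_w$ splits along a stable cut, which may depend on $w$.
\end{enumerate}
In this case $R(\mu_w)\cap T=\emptyset$ for almost every $w$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

Assume (ii). Replacing $Y$ by $\gamma(Y)$, and letting its children read $\gamma^{-1}$ of the new value, turns a model into another model. Here $\gamma$ may be any permutation if $Y$ is finite-valued, and any map $y\mapsto y^n$ with $n\geq1$ otherwise. In both cases these maps and the constants span the polynomial functions of $y$. So $\E_e[g(Y)\mid W]$ is invariant in every test model, for every polynomial $g$. By \eqref{eq:bayes}, almost every cell satisfies
\begin{equation}\label{eq:delta}
F_g(\theta)F_1(\theta')-F_g(\theta')F_1(\theta)=0
\end{equation}
simultaneously for all monomials $g$ and all small $\theta,\theta'$ that have rational coordinates and agree outside $T$. The left side is polynomial on finite-dimensional subspaces. Hence \eqref{eq:delta} holds for all $\theta,\theta'$ that agree outside $T$. This says that $R(\mu_w)\cap T=\emptyset$, and Proposition~\ref{prop:key} gives (iii).

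Assume (iii), and fix a model. There are finitely many cuts, and a $\nu$-null set is $\mu_w$-null for almost every $w$. For almost every $w$ we may therefore integrate out the coordinates in $N$ and apply Proposition~\ref{prop:sep}. This yields
\[
\int g(y)\,p_e\,d\mu_w=\int a_e\,d\mu_w^L\cdot\int g(y)\,b\,d\mu_w^R,
\]
with the boundary coordinates set to their constant values. The first factor cancels in \eqref{eq:bayes}, and the second does not depend on $e$. This proves (i).
\end{proof}

For $W=X^S$, splitting requires $B\subseteq S\subseteq L\cup R$. The path argument of Proposition~\ref{prop:sep} then applies with $S$ as the conditioning set. So $X^S$ is stable exactly when $S$ $\sigma$-separates $I$ from $Y$, which is the definition used in \cite{Xiang26}.

\section{Stable Frontiers and the Stable Blanket}

\subsection{Adaptive Frontiers}

\begin{definition}[Stable Frontier]
Let $A$ be an ancestral set containing $Y$. Let $R_A$ be the smallest subset of $A$ that contains $Y$, contains the children of $Y$ in $A$, and is closed under links within $A$. We call $A$ \emph{stable} if $R_A\cap T=\emptyset$. Its \emph{frontier} is
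\[
SF(A)=(R_A\cup pa(R_A))\setminus\{Y\}.
\]
We write $\mathcal A$ for the collection of maximal stable ancestral sets.
\end{definition}

The frontiers of \cite{Xiang26} have this form. Both $R_A$ and $SF(A)$ increase with $A$.

If $A$ is stable, then $(A\setminus R_A,R_A,V\setminus A)$ is a stable cut. By Proposition~\ref{prop:sep}, the conditional distribution $q_A$ of $Y$ given $X^A$ is the same in all environments and depends only on $X^{SF(A)}$. Conversely, for any stable cut the set $A=L\cup R$ is stable, since $R_A\subseteq R$. In particular, a stable representation exists if and only if $an(Y)$ is stable. We assume this for the rest of the section.

\begin{definition}[Adaptive Frontier]
An \emph{adaptive frontier} is a family $\lambda=(\lambda_A)_{A\in\mathcal A}$ of measurable functions such that
\begin{equation}\label{eq:mar}
\lambda_A\geq0,\qquad \lambda_A\text{ depends only on }X^A,\qquad \sum_{A\in\mathcal A}\lambda_A=1\quad\text{almost everywhere}.
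\end{equation}
Its representation is $W_\lambda=(\mathbf A,X^{\mathbf A})$, where $\mathbf A=A$ is drawn with probability $\lambda_A(X)$.
\end{definition}

Condition \eqref{eq:mar} says that the discarded predictors are missing at random in the sense of Rubin \cite{Rubin76}. Part (i) below is the usual ignorability argument. Part (ii) shows that no other stable representations are needed.

\begin{theorem}\label{thm:complete}
\begin{enumerate}[(i)]
\item Every $W_\lambda$ is stable, and the distribution of $Y$ given $W_\lambda$ is $q_{\mathbf A}$.
\item For every stable $W$ there is a measurable map $w\mapsto A(w)\in\mathcal A$ such that $\mathbf A=A(W)$ is drawn according to an adaptive frontier $\lambda$, and
\[
Y\indep W\mid W_\lambda
\]
in every model and every environment.
\end{enumerate}
\end{theorem}

\begin{proof}
On the event $\mathbf A=A$, the joint density of $(X^A,Y)$ is $\lambda_A\,p_e(x_A)$. The first factor does not involve $y$, which proves (i).

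For (ii), Theorem~\ref{thm:main} shows that almost every cell has the form $\mu_w=\mu_w^A\otimes\nu^{V\setminus A}$ for some $A\in\mathcal A$. Indeed, any maximal stable set containing $L\cup R$ will do. Let $A(w)$ be the first such set in a fixed list. This map is measurable, because the product form amounts to countably many identities between moments.

Let $\lambda_A(X)$ be the conditional probability of $A(W)=A$ given $X$. Then
\[
\lambda_A\,\nu=\int_{\{A(w)=A\}}\mu_w\,\rho(dw).
\]
This measure is a product with one factor $\nu^{V\setminus A}$, so $\lambda_A$ agrees almost everywhere with a function of $X^A$. On the event $A(W)=A$, integrating the coordinates outside $A$ out of \eqref{eq:joint} leaves $p_e(x_A)\,\mu_w^A(dx_A)\,\rho(dw)$. Under $\mu_w$, the coordinate $y$ is uniform and independent of the others. Hence the distribution of $Y$ given $(W,X^{\mathbf A})$ is $q_{\mathbf A}$, which depends only on $W_\lambda$.
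\end{proof}

Thus $W_\lambda$ predicts at least as well as $W$ under every loss. For squared error we obtain the following.

\begin{corollary}\label{cor:lp}
Let $r_A(X)$ be the variance of $q_A$. In every model and environment,
\[
\inf_{W\text{ stable}}\E_e\big[(Y-\E[Y\mid W])^2\big]
=\inf_\lambda\sum_{A\in\mathcal A}\E_e[\lambda_A(X)\,r_A(X)],
\]
where $\lambda$ ranges over the solutions of \eqref{eq:mar}.
\end{corollary}

The right side is a linear program. It involves the environment only through the distribution of the predictors.

Linear and analytic representations cannot make use of adaptivity.

\begin{corollary}
Suppose that all predictors are continuous and that $W=\phi(X)$ is stable, where $\phi:(0,1)^p\to\mathbb R^k$ is real-analytic. Then $\phi$ depends only on $X^A$ for a single $A\in\mathcal A$.
\end{corollary}

\begin{proof}
Choose $A$ such that $A(W)=A$ with positive probability. On this event, redrawing the coordinates outside $A$ from $\nu$ preserves the cell, and so almost surely leaves $\phi$ unchanged. An analytic identity that holds on a set of positive measure holds on the whole cube.
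\end{proof}

\subsection{Stable Blanket in DMGs}

Let
\[
A^*=\{v\in V:\ an(\{v,Y\})\text{ is stable}\}.
\]
This is the union of all stable ancestral sets. It can be computed, and tested for stability, by $O(p)$ graph searches.

\begin{theorem}\label{thm:blanket}
The following are equivalent.
\begin{enumerate}[(i)]
\item $A^*$ is stable.
\item All sets in $\mathcal A$ have the same frontier.
\item There is a stable representation $W^*$ such that $Y\indep W\mid W^*$ for every stable representation $W$, in every model and environment. Here $W$ and $W^*$ are drawn independently given $X$.
\end{enumerate}
In this case we call $SB=SF(A^*)$ the \emph{stable blanket}, and (iii) holds with $W^*=X^{SB}$.
\end{theorem}

\begin{proof}
If (i) holds, then $\mathcal A=\{A^*\}$, which gives (ii). By Theorem~\ref{thm:complete}, the distribution of $Y$ given $(W,X^{A^*})$ is $q_{A^*}$ for every stable $W$. It depends only on $X^{SB}$, which gives (iii).

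For both converses it suffices to find a set $R$ with the following property:
\begin{quote}
$(\ast)$\quad $Y\in R$, $R\cap T=\emptyset$, and no node of $A^*\setminus R$ is a child of $Y$ or is linked to $R$.
\end{quote}
Indeed, $(\ast)$ implies $R_{A^*}\subseteq R$, so $A^*$ is stable.

Assume (ii), and let $A,A'\in\mathcal A$. Then $R_A\subseteq SF(A)\cup\{Y\}\subseteq A'$. The chains of links that generate $R_A$ therefore lie in $A'$, and $R_A\subseteq R_{A'}$. By symmetry all these sets equal one set $R$. Every node of $A^*$ lies in a member of $\mathcal A$, so $(\ast)$ holds.

Assume (iii). For $v\in A^*\setminus\{Y\}$, the representation $X^{an(\{v,Y\})}$ is stable. Hence $W^*$ and $W_v=(W^*,X^{an(\{v,Y\})})$ give the same conditional distribution of $Y$ in every test model. Apply this to the countably many small parameters with rational coordinates. For almost every joint realization of $W^*$ and the $W_v$, their cells have the same functions $\pi_g$, and thus the same set $R=R(\mu)$. Fix such a realization. We have $Y\in R$, and $R\cap T=\emptyset$ by Theorem~\ref{thm:main}.

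Let $v\in A^*\setminus R$, and apply Proposition~\ref{prop:key} to the cell of $W_v$. The coordinate $x_v$ is constant on this cell, so $v\notin N$ and hence $v\in L$. By the definition of a cut, $v$ is neither a child of $Y$ nor linked to $R$. This proves $(\ast)$.
\end{proof}

\begin{corollary}
If $\mathcal G$ has no bidirected edges, then the stable blanket exists and is at least as informative as every stable representation, whether or not $\mathcal G$ has cycles.
\end{corollary}

\begin{proof}
Here $R_A$ is the union of the SCCs of $Y$ and of its children in $A$. So $R_{A\cup A'}=R_A\cup R_{A'}$, and unions of stable ancestral sets are stable.
\end{proof}

\section{Graphs without a Stable Blanket}

The constructions in this section are ADMGs in which the district of $Y$ is $\{Y\}$. They use one device.

\begin{definition}[Guard]
Let $z_1,\dots,z_r$ be predictors that are not ancestors of $Y$. A \emph{guard} on them consists of new predictors $g_1,\dots,g_r$ with edges
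\[
I\to g_1\leftrightarrow g_2\leftrightarrow\cdots\leftrightarrow g_r\leftarrow Y,
\qquad g_j\to z_j\quad(j=1,\dots,r).
\]
\end{definition}

A guard is an intervened sub-district in the terminology of \cite{Xiang26}. If all targets come from guards, an ancestral set containing $Y$ is stable exactly when it contains no complete guard. In particular, it cannot contain all of $z_1,\dots,z_r$.

\subsection{The Cost of Restricting to Subsets}

Write $\mathcal V_e(W)=\Var_e(\E_e[Y\mid W])$ for the variance explained by $W$.

\begin{theorem}\label{thm:gap}
Every stable representation satisfies
\[
\mathcal V_e(W)\leq|\mathcal A|\max_{X^S\text{ stable}}\mathcal V_e(X^S).
\]
The factor can be attained and can be exponentially large. For every $m\geq1$ and $\kappa\in(0,1)$, there is a model with $5m+1$ binary predictors, $|\mathcal A|=2^m$ and $\Var_e(Y)=1$ in which a deterministic stable representation explains variance $\kappa^2$, while the best stable subset explains $2^{-m}\kappa^2$.
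\end{theorem}

\begin{proof}
By Theorem~\ref{thm:complete},
\[
\mathcal V_e(W)\leq\mathcal V_e(W_\lambda)
=\sum_{A\in\mathcal A}\E_e\big[\lambda_A\,(\E[Y\mid X^A]-\E_eY)^2\big]
\leq\sum_{A\in\mathcal A}\mathcal V_e(X^A).
\]

For the construction, take predictors $U$, $Q^i$ and $Z^{i,j}$, for $i\leq m$ and $j\in\{0,1\}$. Add the edges $Y\to U$, $Q^i\to U$ and $U\leftrightarrow Z^{i,j}$, and place a guard on each pair $Z^{i,0},Z^{i,1}$. A maximal stable set omits, for each $i$, one guard node and its child. So $\mathcal A=\{A_c:c\in\{0,1\}^m\}$, where $A_c$ keeps $Z^{i,c_i}$ and omits $Z^{i,1-c_i}$. Every $A_c$ contains $Q=(Q^1,\dots,Q^m)$. Hence $\lambda_{A_c}=\mathbf 1\{Q=c\}$ is an adaptive frontier.

Let $Y$, the guard nodes and the hidden variables $H^{i,j}$ be independent uniform signs. Let the $Q^i$ be independent fair bits, and let $\xi$ be an independent sign with mean $\kappa$. Put
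\[
Z^{i,j}=H^{i,j},\qquad U=\xi\,Y\prod_{i=1}^mH^{i,Q^i}.
\]
The joint distribution is positive. If $Q\neq c$, the product contains a uniform sign that is not observed in $A_c$. Therefore
\[
\E[Y\mid X^{A_c}]=\mathbf 1\{Q=c\}\;\kappa\,U\prod_{i=1}^mZ^{i,c_i}.
\]
This gives $\mathcal V_e(X^{A_c})=2^{-m}\kappa^2$ and $\mathcal V_e(W_\lambda)=\kappa^2$. Every stable subset lies in some $A_c$.
\end{proof}

\subsection{Complexity}

Gu et al.\ \cite{Gu25} show that finding an invariant subset from the distributions of the environments is NP-hard in linear models. With hidden variables, hardness persists when the graph is given. The reduction adapts the one for paths with forbidden pairs \cite{Gabow76}.

\begin{theorem}\label{thm:hard}
\begin{enumerate}[(i)]
\item Given an ADMG and its targets, it is coNP-complete to decide whether one stable frontier contains all the others.
\item Given in addition the assignments of a binary model with uniform $Y$, it is NP-hard to distinguish the following cases: some stable subset predicts $Y$ with error probability at most $0.01$; or every stable representation is independent of $Y$.
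\end{enumerate}
\end{theorem}

\begin{proof}
Take a 3-CNF formula with $n$ clauses. We may assume that some variable occurs with both signs. For $i\leq n$, let layer $i$ have one predictor for each literal of clause $i$. Let layer $n+1$ consist of a single predictor $z$. Make $Y$ a parent of layer $1$. For $i\leq n$, let a hidden variable $H^i$ be a common parent of layers $i$ and $i+1$. For every pair $a,b$ of occurrences of complementary literals, place a guard $g_1,g_2,g_3$ on $z,a,b$, in this order.

We claim that a stable ancestral set meeting all $n+1$ layers exists if and only if the formula is satisfiable. Such a set contains $z$, so it contains no complementary pair, and its literals extend to a satisfying assignment. Conversely, choose one true literal from each clause. The ancestral closure of these nodes, $z$ and $Y$ contains no complete guard.

For (i), let $A_0$ consist of all nodes except $z$ and the nodes $g_1$. It is a maximal stable ancestral set, and $SF(A_0)=A_0\setminus\{Y\}$. A frontier containing all others must therefore equal $SF(A_0)$. For stable $A$, no node $g_1$ lies in $R_A$. The only child of $g_1$ is $z$, and $z$ has no children. So $SF(A)\not\subseteq A_0$ exactly when $z\in R_A$, that is, when $A$ meets all layers. Hence a largest frontier exists if and only if the formula is unsatisfiable.

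For membership in coNP, first check that $an(Y)$ is stable. A largest frontier then exists if and only if the ancestral closure of $Y$ and all frontiers is stable. Indeed, if this closure $A'$ is stable, then $R_A\subseteq R_{A'}$ for all stable $A$, as in the proof of Theorem~\ref{thm:blanket}. The other direction holds because ancestral subsets of a stable set that contain $Y$ are stable. Nonexistence is thus certified by at most $p$ stable ancestral sets whose frontiers together have an unstable closure.

For (ii), let $H^0=Y$, the $H^i$ and the guard nodes be independent uniform signs. Give each node of layer $i\leq n$ the value $H^{i-1}H^i$, and give $z$ the value $H^n$. Flip each of these values independently with probability $0.01/(n+1)$. The product of one node from each layer equals $Y$ with probability at least $0.99$. A set of predictors that misses a layer is independent of $Y$. So a satisfiable formula gives the first case. For an unsatisfiable formula every $q_A$ is uniform, and Theorem~\ref{thm:complete} gives the second.
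\end{proof}

\section{Faithfulness}

Stability refers to all models on a graph, whereas data come from one model and a few environments. Generically, two environments already reveal stability. The proof combines Theorem~\ref{thm:main} with the polynomial argument of Meek \cite{Meek95}.

\begin{setting}\label{setting:finite}
In Setting~\ref{setting}, let all state spaces be finite and let there be two environments. Fix independent finite-valued hidden variables that induce the bidirected edges of $\mathcal G$, where a hidden variable with $c$ children has at least $2^{c(c-1)/2}$ states. The parameters are the distributions of the hidden variables, one conditional probability table for each node outside $T$, and two for each node in $T$.
\end{setting}

For continuous variables and cycles we use a \emph{random test model}. Expand each $\theta_v$, and a second copy $\theta'_v$ for each $v\in T$, as an infinite series in the basis of $\Theta_v$ (a finite sum if $\Theta_v$ is finite-dimensional). Draw the coefficients independently from distributions with densities. Choose their supports so that the series converge absolutely in $C^1$ and are small. Formula \eqref{eq:density} remains valid for such parameters.

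\begin{theorem}\label{thm:faithful}
\begin{enumerate}[(i)]
\item In Setting~\ref{setting:finite}, for Lebesgue-almost every parameter, the following holds for all functions $\phi$ simultaneously: $\E_1[Y\mid\phi(X)]=\E_2[Y\mid\phi(X)]$ if and only if $\phi(X)$ is stable.
\item In Setting~\ref{setting}, fix any countable family of representations. In a random test model, almost surely, the members for which the distribution of $Y$ given $W$ agrees in the two environments are exactly the stable ones.
\end{enumerate}
\end{theorem}

\begin{proof}
Stable representations are always invariant, so we consider unstable ones.

For (i), invariance means that
\[
\E_1[Y\mathbf 1_C(X)]\,P_2(X\in C)-\E_2[Y\mathbf 1_C(X)]\,P_1(X\in C)=0
\]
for each level set $C$ of $\phi$. These are polynomial equations in the parameters. The proof that (ii) implies (iii) in Theorem~\ref{thm:main} uses only test models with $Y$ relabeled. These belong to Setting~\ref{setting:finite}, since each hidden variable can carry one sign for each pair of its children. So if $\phi(X)$ is unstable, one of the polynomials is nonzero, and its zero set is null. There are only finitely many partitions into level sets.

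For (ii), it suffices to treat one unstable $W$. By Proposition~\ref{prop:key} and Theorem~\ref{thm:main}, $R(\mu_w)$ meets $T$ for a set of $w$ of positive measure. For each such $w$ there is a monomial $g$ for which the left side of \eqref{eq:delta} is not identically zero. It is an absolutely convergent series of degree at most $2|V|$ in the random coefficients. Choose a monomial of largest degree that occurs in it, and condition on all coefficients outside this monomial. The result is a polynomial in finitely many variables that still contains the monomial, so it is almost surely nonzero. By Fubini's theorem, invariance almost surely fails for a set of $w$ of positive measure.
\end{proof}

With squared loss, population IRM minimizes the pooled risk of $\E[Y\mid\phi(X)]$ over all functions $\phi$ whose regression function agrees in the two environments \cite{Arjovsky19}. It uses neither the graph nor the targets.

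\begin{corollary}
In Setting~\ref{setting:finite}, for almost every parameter, every predictor returned by population IRM is the regression function of an adaptive frontier with values in $\{0,1\}$. If the stable blanket exists, this predictor is $\E[Y\mid X^{SB}]$.
\end{corollary}

\begin{proof}
A minimizer $W=\phi(X)$ is stable by Theorem~\ref{thm:faithful}. The representation $W_\lambda$ of Theorem~\ref{thm:complete} is then deterministic and stable, hence feasible. Its regression function $f$ satisfies $\E_e[Y\mid W]=\E_e[f\mid W]$. The risk of $W$ therefore exceeds that of $W_\lambda$ by $\E_e[(f-\E_e[Y\mid W])^2]$, which must vanish. If the stable blanket exists, then $f=\E[Y\mid X^{SB}]$.
\end{proof}

The explained variances in Theorem~\ref{thm:gap} are continuous in the parameters. On a set of parameters of positive measure, IRM therefore explains nearly all the variance, while every subset that is invariant across the two environments explains an exponentially small part.

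\section{Discussion}

The representations whose invariance follows from a causal graph are described, level set by level set, by cuts of that graph. When the maximal stable sets share one frontier, no such representation improves on the stable blanket. When they do not, selecting one frontier for the whole population can lose almost all usable information, and the optimum is obtained by selecting one for each observation.

The results have three limits. A representation tuned to the exact distribution of one model, such as a regression residual in an additive model, can be invariant in that model without being stable. Theorem~\ref{thm:faithful} excludes this generically for functions on finite spaces and for countable families, but not for arbitrary families with real parameters. Second, the proof requires the variables on cycles to be continuous. Third, all statements concern population distributions. It remains open how to learn a good adaptive frontier from finite samples, and which graphs without a stable blanket still have a subset that no adaptive frontier can beat.

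\end{document}
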